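# Interval Excitation Does Not Imply Fixed-Time Observation of Affine-in-the-States Systems with Output Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to reconstruct the state and unknown parameters of an affine-in-the-states system with a known constant output delay. The system matrices are polynomial in the output and analytic in time. Without delay, an interval exciting trajectory is exciting from the start. With delay, the exciting initial conditions in a ball of radius $R$ share a finite excitation time $T(R)$, but we show that no global time need exist, whichever observer is used. For sixth-order single-output systems, $T$ can exceed any prescribed function along a sequence of radii. For time-invariant systems with delayed full-state measurement, $T$ can eventually exceed any prescribed computable function, for every positive delay, although all trajectories are exciting. This is optimal for such systems with rational coefficients and delay. An explicit fifth-order example, with all trajectories bounded and exciting, has $T(R)\sim2\pi\ln R/\ln\ln R$.

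## 1. Introduction and Problem Formulation

One expects a sensor delay to postpone the convergence of a finite-time observer by about one delay interval. Parameter estimation-based observers (PEBO) for linear time-varying systems with delayed measurements were developed by Bobtsov et al. (2021a). Bobtsov et al. (2021b) treated affine-in-the-states systems with unknown time-varying parameters. Combining PEBO with dynamic regressor extension and mixing (DREM), they obtained exact estimates under interval excitation (IE). Their stated objective is a convergence time valid for all initial conditions, which they relate to the bound on the delay.

IE has since been shown to be equivalent to identifiability of the underlying regression (Wang et al., 2024), and an algebraic observer covering delayed outputs is available (Ortega et al., 2026). To our knowledge, the length of the exciting interval has remained a hypothesis. When the matrices depend on the output, this length depends on the unknown initial condition. We ask how large it can be.

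Consider

$$
\begin{aligned}
\dot x&=A(y,t)x+D(y,t)\eta+B(y,t), & y(t)&=C(\varphi(t))\,x(\varphi(t)),\\
\dot\xi&=\Gamma(t)\xi, & \eta&=H(t)\xi,
\end{aligned}\tag{1}
$$

with $x\in\mathbb R^n$, $y\in\mathbb R^p$ and unknown initial condition $\theta=(x(0),\xi(0))$. Known inputs are absorbed in the dependence on $t$. All matrix entries are polynomials in $y$ whose coefficients are real analytic for $t\ge0$. The delay $d$ is constant and known. Since the model requires $\varphi\ge0$, we take

$$\varphi(t)=\max\{t-d,0\}.$$

Unless stated otherwise, $d>0$. We call $[kd,(k+1)d]$ *window $k$*. On each window $y$ is determined by the past and (1) is linear, so solutions are unique and exist for all $t\ge0$.

Bobtsov et al. (2021b) impose two conditions along the trajectory.

**Assumption 1.** The transition matrices $\Phi(t,s)$ of $A(y(t),t)$ and $\Phi_\Gamma(t,s)$ of $\Gamma(t)$ are bounded for $t\ge s\ge0$.

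**Assumption 2.** $\displaystyle\sup_{t\ge0}\int_0^t|\Phi(t,s)(D\eta+B)(s)|\,ds<\infty$.

A trajectory is *admissible* if both hold and $A,B,C,D,H$ are bounded along it. An *observer* is any rule that produces $\hat x(t),\hat\eta(t)$ from the output on $[0,t]$. Fixed-time convergence means that

$$\hat x(t)=x(t),\qquad\hat\eta(t)=\eta(t),\qquad\forall t\ge t_c,\tag{2}$$

with $t_c$ independent of $\theta$. We show that admissibility and IE of all trajectories give (2) on every bounded set of initial conditions, but not globally.

## 2. Main Results

Let $\Phi_e(t;\theta)$ be the principal fundamental matrix of $\begin{bmatrix}A&DH\\0&\Gamma\end{bmatrix}$ along the trajectory from $\theta$. Define

$$\Psi(t;\theta)=[\,C(\varphi(t))\;\;0\,]\,\Phi_e(\varphi(t);\theta),\qquad W(t;\theta)=\int_0^t\Psi^\top\Psi\,ds.$$

These are entire functions of $\theta$. Indeed, on each successive window the coefficients of the linear equation are jointly continuous and entire in $\theta$, and its Picard iteration converges locally uniformly.

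**Definition 1.** The *excitation time* is $t^*(\theta)=\inf\{t>0:W(t;\theta)\succ0\}$. We call $\theta$ *exciting* if $t^*(\theta)<\infty$, and set

$$T(R)=\sup\{t^*(\theta):|\theta|\le R,\ \theta\text{ exciting}\},$$

with $\sup\emptyset=0$.

Up to the signs of its columns, $\Psi$ is the regressor of Bobtsov et al. (2021b). With zero filter states, their scalar regressor is

$$\Delta(t)=\det\Big(\lambda\int_0^te^{-\lambda(t-s)}\Psi^\top\Psi\,ds\Big),\qquad\lambda>0.$$

It is positive exactly when $W(t;\theta)\succ0$. Hence $\theta$ is exciting if and only if $\Delta$ is IE, that is, $\int_0^t\Delta^2>0$ for some $t$. On an admissible trajectory their PEBO+DREM observer, with gain $\gamma>0$ and threshold $\mu\in(0,1)$, satisfies (2) whenever

$$\gamma\int_0^{t_c}\Delta^2\,dt\ge-\ln(1-\mu).\tag{3}$$

The next lemma turns lower bounds on $t^*$ into lower bounds for all observers.

**Lemma 1.** Let $\theta$ be exciting and $0\le t_c<t^*(\theta)$. There is $v\ne0$ such that, for every $\varepsilon\ne0$, no observer satisfies (2) for both $\theta$ and $\theta+\varepsilon v$. The latter is exciting for small $\varepsilon$.

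*Proof.* Take $t_1\in(t_c,t^*(\theta))$ and a null vector $v\neq0$ of $W(t_1;\theta)$. Put $(\delta x,\delta\xi)=\Phi_ev$. Since $\Psi v=0$ on $[0,t_1]$, adding $\varepsilon(\delta x,\delta\xi)$ to the trajectory gives a solution of (1) on $[0,t_1]$ with the same output.

If an observer were exact for both, then $\delta x=0$ and $H\delta\xi=0$ on $[t_c,t_1]$. By analyticity $H\delta\xi\equiv0$. Then $\delta x$ solves a homogeneous linear equation, so $\delta x\equiv0$ and $\Psi v\equiv0$. This contradicts excitation. The last claim follows from continuity of $W$. ∎

### 2.1 Convergence on bounded sets

**Proposition 1.**

1. $T(R)<\infty$ for every $R$.
2. Suppose all $|\theta|\le R$ are exciting and admissible, and let $t_c>T(R)$. For sufficiently large $\gamma$, the PEBO+DREM observer satisfies (2) on this ball.
3. If $A$ does not depend on $y$, then $\sup_RT(R)<\infty$. If neither $A$ nor $D$ does, then $T(R)\le d$.
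4. If $d=0$, every trajectory that is exciting on its interval of existence has $t^*=0$.

*Proof.* For item 1 we use the theorem of Frisch (1967) that the germs of real analytic functions on a compact cube form a Noetherian ring. Apply it to

$$g_k(\theta,v)=v^\top W(kd;\theta)v$$

on a cube containing $\{|\theta|\le R,\ |v|\le1\}$. There is $k_0$ such that every $g_k$ lies in the ideal generated by $g_1,\dots,g_{k_0}$. If $v$ is a unit null vector of $W(k_0d;\theta)$, then $g_1,\dots,g_{k_0}$ vanish at $(\theta,v)$. Hence all $g_k$ vanish there, and $\theta$ is not exciting. Thus $T(R)\le k_0d$.

For item 2, $\int_0^{t_c}\Delta^2$ is positive and continuous on the ball, so one gain satisfies (3) throughout it.

For item 3, if $A$ is independent of $y$, variation of constants shows, window by window, that the $g_k$ are polynomials. Hilbert's basis theorem then gives $k_0$ independent of $R$. If $D$ is also independent of $y$, then $\Psi$ is an analytic function of $\varphi(t)$. Hence $\Psi v=0$ on $[0,d+\varepsilon]$ implies $\Psi v\equiv0$.

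Item 4 follows in the same way, since for $d=0$ the regressor is analytic in $t$. ∎

### 2.2 Arbitrary growth with one output

No growth estimate can be added to item 1, even for a scalar output and no unknown parameter.

**Proposition 2.** Let $d=1$ and let $f:[0,\infty)\to[0,\infty)$ be any function. There is a system

$$\dot x=y\,A_1(t)x,\qquad y(t)=C(\varphi(t))x(\varphi(t)),\qquad n=6,\quad p=1,$$

with bounded analytic $A_1$ and $C$, such that every trajectory is admissible, almost every initial state is exciting, and $T(R_l)\ge f(R_l)$ along a sequence $R_l\to\infty$.

*Proof.* The output will be a train of pulses, each of which rotates the state. One direction stays invisible as long as every rotation is a whole number of turns.

*Step 1: the pulse shape.* On $\operatorname{Re}t>-2$ define

$$g(t)=\exp\int_{1/2}^t\pi(s+1)\cot(\pi s)\,ds.$$

The poles of the integrand are $k=0,1,2,\dots$, with residues $k+1$. Therefore $g$ is single-valued, holomorphic, real on the real axis, and vanishes exactly at these points. Comparing logarithmic derivatives gives

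$$g(t)=\kappa\sin(\pi t)\,g(t-1),\qquad t>-1,$$

for a real constant $\kappa\ne0$. In particular, $g$ grows at most exponentially on $[0,\infty)$. So $h(t)=e^{-t^2}g(t)$ is bounded there, and

$$\dot h(t)=b(t)h(t-1),\qquad b(t)=\kappa e^{1-2t}\big[\pi(t+1)\cos\pi t-2t\sin\pi t\big].\tag{4}$$

The function $b$ is bounded and integrable on $[0,\infty)$.

*Step 2: the rotation rate.* For $j\ge0$ let $I_j=[2j+1,2j+2]$, with midpoint $t_j$. Since $h(t-1)$ has constant sign inside $I_j$, the number $M_j=\int_{I_j}h(t-1)\,dt$ is nonzero. We claim that whenever $\sum_j|m_j/M_j|<\infty$, there is a bounded, integrable, analytic $\beta$ with

$$\int_{I_j}\beta(t)h(t-1)\,dt=m_j\qquad\text{for all }j.\tag{5}$$

The weighted averages $L_{ij}=M_i^{-1}\int_{I_i}e^{-(t-t_j)^2}h(t-1)\,dt$ satisfy

$$e^{-1/4}\le L_{jj}\le1,\qquad0\le L_{ij}\le e^{-(2|i-j|-1/2)^2}\quad(i\ne j).$$

As an operator on $\ell^1$, therefore,

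$$\|L-I\|\le1-e^{-1/4}+2\sum_{r\ge1}e^{-(2r-1/2)^2}<\tfrac12.$$

Solve $Lu=(m_j/M_j)_j$ in $\ell^1$. Then $\beta(t)=\sum_ju_je^{-(t-t_j)^2}$ has the claimed properties.

Now set $j_0=0$. Given $j_l$, choose a positive integer $a_l$ with $a_l|M_{j_l}|\ge2^l$. For $l\ge1$, also require $a_l/a_{l-1}$ to be an integer at least $3$. Put $R_l=a_l+1$ and choose an integer $j_{l+1}>\max\{j_l,f(R_l)\}$. We use (5) with $m_{j_l}=2\pi/a_l$ and all other $m_j=0$.

*Step 3: the system.* Identify $\mathbb R^6$ with $\mathbb C^3$ and consider

$$
\begin{gathered}
\dot\zeta_0=i\beta y\zeta_0,\qquad\dot\zeta_1=i\beta y\zeta_1,\qquad\dot\zeta_2=i\beta y\zeta_2+by\zeta_0,\\
y(t)=\operatorname{Re}(h\zeta_1-\zeta_2)(\varphi(t)).
\end{gathered}
$$

Given $y$, put $\vartheta=\int_0^t\beta y$ and $z=\int_0^tby$. The solution from $c=(c_0,c_1,c_2)$ is $e^{i\vartheta}(c_0,c_1,c_2+c_0z)$, and its undelayed output is

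$$o_c=\operatorname{Re}\big[e^{i\vartheta}(c_1h-c_2-c_0z)\big].\tag{6}$$

Along any trajectory, therefore,

$$|y(t)|\le|c_1|\sup|h|+|c_2|+|c_0|\int_0^t|b||y|.$$

By Gronwall's inequality $y$ is bounded. Thus $yA_1$ is bounded and integrable, and the trajectory is admissible.

*Step 4: the pulse train.* Start from $(1,a,0)$ with $a=a_l$. The undelayed output is $(ah-z)\cos\vartheta$, so $y=0$ on window $0$.

Suppose that $y=z=0$ and $\vartheta\in2\pi\mathbb Z$ on window $2j$. Then $y(t)=ah(t-1)$ on window $2j+1$. By (4) and $h(2j+1)=0$, we have $z=ah$ there, so the undelayed output is zero. Consequently $y=z=0$ on window $2j+2$, and by (5) the angle $\vartheta$ has increased by $am_j$.

For $j<j_{l+1}$ this increment lies in $2\pi\mathbb Z$. For $j=j_{l+1}$ it equals $2\pi a_l/a_{l+1}\in(0,\pi)$. With $K=2j_{l+1}+2$, we obtain

$$(ah-z)\sin\vartheta=0\ \text{ on }[0,K],\qquad(ah-z)\sin\vartheta\ne0\ \text{ on }(K,K+1).\tag{7}$$

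*Step 5: the excitation time.* Along this trajectory $\Psi(t)c=o_c(\varphi(t))$. Suppose $o_c=0$ on $[0,2]$. On window $1$, equation (6) says that

$$P(t)=(c_1-ac_0)h(t)-c_2$$

lies on the line $ie^{-i\vartheta(t)}\mathbb R$. The values of $P$ lie in a compact segment, and a nonempty open set of lines through the origin meets this segment at most at the origin. Since $\vartheta$ increases by $am_0\ge2\pi$ on this window, $P$ vanishes on an open interval. Hence $c_1=ac_0$ and $c_2=0$.

Window $0$ then gives $\operatorname{Re}c_0=0$. So $c$ is a real multiple of $i(1,a,0)$, whose undelayed output is $-(ah-z)\sin\vartheta$. By (7), $t^*=K+1>f(R_l)$, while the initial state has norm at most $R_l$.

Finally, $\det W(K+2;\cdot)$ is analytic and not identically zero, so almost every initial state is exciting. ∎

### 2.3 Time-invariant systems with all trajectories exciting

Proposition 2 uses specially chosen time-varying coefficients, and some of its trajectories are not exciting. With several outputs, both features can be removed. From now on the unknown parameter is the biased sinusoid

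$$\eta=\xi_1+\xi_3,\qquad\dot\xi_1=\xi_2,\quad\dot\xi_2=-9\xi_1,\quad\dot\xi_3=0.\tag{8}$$

We write $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

**Lemma 2.** Let $C=I$, $x=(x',x_n)$ and

$$\dot x'=A'(y,t)x'+B'(y,t),\qquad\dot x_n=-x_n+\delta(y,t)\eta.$$

Then $t^*=d+t_\delta$, where $t_\delta=\inf\{t:\delta(y(t),t)\ne0\}$. For $t>0$, null vectors of $W(t)$ have only a $\xi$-component. This also holds for $d=0$ on the interval of existence.

*Proof.* Suppose $\Psi v=0$ on $[0,t]$. Evaluation at $0$ gives $v=(0,v_\xi)$. For such $v$, the condition is equivalent to

$$\int_0^se^{\tau}\delta(y(\tau),\tau)He^{\Gamma\tau}v_\xi\,d\tau=0\qquad\text{for all }s\le\varphi(t).$$

If $v_\xi\ne0$, the function $He^{\Gamma\tau}v_\xi$ has only isolated zeros. So a nonzero solution exists exactly when $\varphi(t)\le t_\delta$. ∎

**Proposition 3.** There are time-invariant systems $\Sigma_e$, $e\in\mathbb N$, of the form (1), (8), with rational coefficients, $C=I$, and dimension and degree bounded independently of $e$, that have the following property. For every computable $f:\mathbb N\to\mathbb N$ there is $e$ such that:

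1. for $d=0$, every initial condition of $\Sigma_e$ has $t^*=0$;
2. for every $d>0$, every initial condition is exciting, and $T(R)\ge f(R)$ for all large integers $R$.

In item 2, all trajectories starting in a fixed closed half-space are admissible, and the lower bound already holds among them.

Conversely, consider any time-invariant system (1) with rational coefficients and rational $d>0$. If all its initial conditions are exciting, then $T$ is bounded by a computable function.

*Proof.* We make the delay generate exact unit-mass pulses and use them to run a counter machine. The parameter enters the plant only when the machine stops or the initial state fails a test.

*Step 1: the machine.* A counter machine has $M$ counters with values in $\mathbb N$ and instructions $1,\dots,L$. Instruction $L$ halts. Every other instruction either increments a counter and jumps, or tests a counter, decrements it if it is nonzero, and jumps according to the outcome.

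Fix a universal machine with $M\ge3$ (Minsky, 1967). For each partial computable $\psi$ there is $e$ such that, started from $(m,e,0,\dots,0)$, it halts exactly when $\psi(m)$ is defined, with $\psi(m)$ in counter $3$. This takes at least $\psi(m)$ steps. We add a first instruction that jumps to $L$ if counter $3$ is initially nonzero.

Encode the current instruction by a standard basis vector $q=(q_0,\dots,q_L)$. Encode counter $i$ by $r_i\in\pi\mathbb Z\setminus\{0\}$, its value being the exponent of $2$ in $r_i/\pi$. Then $\epsilon_i=(1-\cos r_i)/2$ equals $1$ if the counter is zero and $0$ otherwise.

An increment is $r_i\mapsto2r_i$. A test is $r_i\mapsto(1+\epsilon_i)r_i/2$, and the next $q$ combines the two jump targets with weights $\epsilon_i$ and $1-\epsilon_i$. The extra instruction $0$ loads

$$r=(a_1,\,2^ea_2,\,a_2,\dots,a_2)$$

from two real constants and jumps to instruction $1$.

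Multiply the effect of instruction $l$ by $q_l$ and sum over $l$. This gives a transition map $F$ for $X=(q,r)$ that is polynomial, with rational coefficients, in $X$, the $\cos r_i$, $a_1$ and $a_2$. Let $X_0$ have instruction $0$ and $r=0$, and put $X_{j+1}=F(X_j)$.

Let $j^*\le\infty$ be the first index at which $q_L\ne0$ or some $\sin r_i\ne0$. If $\psi$ is total and $a_1a_2\ne0$, then $j^*<\infty$. Indeed, either some $a_i\notin\pi\mathbb Z$, or counter $3$ starts nonzero, or the machine computes some $\psi(m)$. For $(a_1,a_2)=(2^m\pi,\pi)$ we have $j^*\ge\psi(m)$.

*Step 2: the system.* A bar denotes a delayed state, which is a component of $y$. Introduce states $\omega,a_1,a_2,a_3$ with zero derivative, and

$$
\begin{aligned}
\dot\tau&=\bar\omega, & \dot\rho&=2\bar\omega\bar\tau,\\
\dot p_1&=\bar\omega\sigma_2\Lambda(\bar\kappa_2), & \dot p_2&=\bar\omega\sigma_1\Lambda(\bar\kappa_1),\\
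\dot\kappa_1&=2\bar\omega\sigma_1, & \dot\kappa_2&=2\bar\omega\sigma_2,\\
\dot X&=\bar\omega\sigma_1(\bar F-\bar X), & \dot v_i&=\dot r_iJv_i\quad(1\le i\le M),
\end{aligned}\tag{9}
$$

where $v_i=(v_{i1},v_{i2})$ and

$$
\begin{gathered}
\chi=(1-\tau)^2-\rho,\qquad\sigma_1=\bar p_1+30\bar\tau^2\bar\chi,\qquad\sigma_2=\bar p_2,\\
\Lambda(\kappa)=2(2\kappa+5)(2\kappa-1-2\bar\tau).
\end{gathered}
$$

Here $\bar F$ is $F$ evaluated at delayed arguments, with $\bar v_{i1}$ replacing $\cos r_i$. The factor $\dot r_i$ stands for the right-hand side of its own equation.

Collect these states in $w$. They obey $\dot w=A_0(\bar w)w+B_0(\bar w)$, where $A_0,B_0$ are polynomial and $A_0$ is skew-symmetric. Let $Z=(p_1,p_2,\kappa_1,\kappa_2,X,v)$, and let $Z^0$ be given by $p_1=p_2=0$, $\kappa_1=1$, $\kappa_2=2$, $X=X_0$ and $v_i=(1,0)$. Define

$$
\delta=\bar\nu^2+(\bar\omega\bar a_1\bar a_2\bar a_3-1)^2+\bar\chi^2\big(\bar\rho^2+|\bar Z-Z^0|^2\big)+\sigma_1^2\Big(\bar q_L^2+\sum_i\bar v_{i2}^2\Big).\tag{10}
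$$

With an integer $N$ such that $2N\ge\deg B_0$, the system $\Sigma_e$ is

$$
\begin{aligned}
\dot w&=\big[A_0(\bar w)-\bar\nu^2(1+|\bar w|^2)^NI\big]w+B_0(\bar w),\\
\dot\nu&=\delta(1-\nu),\qquad\dot x_n=-x_n+\delta\eta.
\end{aligned}\tag{11}
$$

It has the form of Lemma 2. While $\nu$ has remained zero, $w$ obeys (9). Call an initial condition *proper* if

$$\nu=\tau=\rho=0,\qquad\omega=1/d,\qquad\omega a_1a_2a_3=1,\qquad Z=Z^0.$$

*Step 3: improper initial conditions are exciting.* Suppose $\delta\equiv0$. Then $\nu\equiv0$, so (9) holds. Moreover $\omega a_1a_2a_3=1$ and $\chi\rho\equiv0$. From (9),

$$\dot\chi=2\omega\big(\omega\min\{t,d\}-1\big).$$

For $t\ge d$, the function $\rho$ is a polynomial of degree two, so $\chi=0$ there. This forces $\omega d=1$, and then $\chi=(1-\omega t)^2$ on $[0,d]$. Hence $\rho=0$ on $[0,d]$, which gives $\rho(0)=\tau(0)=0$. Since $\chi(0)=1$, equation (10) gives $Z(0)=Z^0$. Thus the initial condition is proper.

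For $d=0$, suppose $\delta=0$ on an initial interval. On that interval $\chi$ has degree one and $\rho$ has degree two, contradicting $\chi\rho=0$. This proves item 1.

*Step 4: proper initial conditions run the machine.* Rescale time in (9) so that $d=\omega=1$. Then $\tau=t$ and $\chi=\max\{1-t,0\}^2$. The polynomials

$$P_m(s)=\frac{(2m+1)!}{(m!)^2}s^m(1-s)^m,\qquad m\ge1,$$

vanish at $0$ and $1$, and satisfy

$$\int_0^1P_m=1,\qquad P_{m+1}'=2(2m+3)(1-2s)P_m.\tag{12}$$

Write $s=t-k$ on window $k$. The term $30\bar\tau^2\bar\chi$ equals $P_2(s)$ on window $1$ and vanishes elsewhere. On window $0$ we have $\sigma_1=\sigma_2=0$, so $Z=Z^0$.

For $k\ge1$, let $(i,i')=(1,2)$ if $k$ is odd and $(2,1)$ if $k$ is even. We claim that:

- at time $k$, $\;p_1=p_2=0$, $\kappa_i=k$ and $\kappa_{i'}=k+1$;
- on window $k$, $\;\sigma_i=P_{k+1}(s)$, $\sigma_{i'}=0$ and $\bar\kappa_i=k$.

This holds for $k=1$. If it holds for $k$, then $\Lambda(\bar\kappa_i)=2(2k+5)(1-2s)$. By (12), on window $k$ we have $p_{i'}=P_{k+2}(s)$ and $p_i=0$. Also $\kappa_i$ increases by $2$ while $\kappa_{i'}$ is constant. This is the claim for $k+1$.

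Consequently $X$ and $v$ are constant on even windows, and their delayed values are constant on odd windows. Also $v_i=(\cos r_i,\sin r_i)$ at all times. Since each pulse has unit mass, $X=X_j$ on window $2j$.

The first three terms of (10) vanish along this solution, because $\bar\chi\ne0$ only when $\varphi(t)<d$. The last term first becomes nonzero in the interior of window $2j^*+1$. Up to the start of that window, this solution together with $\nu=0$ solves (11), and it determines $\delta$ throughout the window. Lemma 2 gives

$$t^*=(2j^*+2)d.\tag{13}$$

*Step 5: the lower bound.* Choose $e$ for the total function $\psi(m)=m\max_{R\le4^m}f(R)$. By Steps 1, 3 and 4, every initial condition is exciting.

The proper initial condition with $(a_1,a_2)=(2^m\pi,\pi)$, $x_n=0$ and $\xi=0$ has norm at most $C_d2^m$, where $C_d$ is independent of $m$. For a large integer $R$, choose $m$ with $C_d2^m\le R<C_d2^{m+1}$. Then $R\le4^m$ and $2dm\ge1$, so (13) yields

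$$T(R)\ge2d\psi(m)\ge f(R).$$

*Step 6: admissibility.* In (11), $A+A^\top\preceq0$. Hence Assumption 1 holds on every trajectory. Suppose $\nu(0)\ge0$. Since $\delta\ge0$, $\delta\not\equiv0$ and

$$1-\nu(t)=(1-\nu(0))\exp\Big(-\int_0^t\delta\Big),$$

the state $\nu$ is bounded and eventually $\bar\nu\ge\nu_0>0$. From then on, the damping $\alpha=\bar\nu^2(1+|\bar w|^2)^N$ satisfies $|B_0(\bar w)|\le c\alpha$ for a constant $c$. Thus $\frac{d}{dt}|w|\le-\alpha(|w|-c)$ wherever $w\ne0$, and $w$ is bounded.

It follows that $\delta$, $x_n$ and all system matrices are bounded. Eventually $A+A^\top\preceq-2\min\{\nu_0^2,1\}I$, which gives Assumption 2. The half-space $\nu(0)\ge0$ contains the initial conditions of Step 5 and, by Lemma 2, their companions in Lemma 1.

*Step 7: the converse.* For rational data, Picard iteration with its standard error bound computes $\det W(kd;\theta)$ to any accuracy, uniformly on $|\theta|\le R$. Its minimum over this ball is therefore a computable real, and positivity of the minimum can be certified whenever it holds.

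The open sets $\{\det W(kd;\cdot)>0\}$ increase with $k$ and cover the ball. By compactness, some minimum is positive. Running the tests for all $k$ in parallel produces a $k$ with $T(R)\le kd$. ∎

## 3. Discussion

The convergence result of Bobtsov et al. (2021b) holds trajectory by trajectory. Our results show that the delay bound does not control its convergence time, and that a time common to all initial conditions is an additional hypothesis. No redesign removes this limitation. By Lemma 1 and Proposition 1, when all trajectories are admissible and exciting, their observer already approaches the best possible time on bounded sets.

The closest related results are the following.

- Sontag (1979) showed that observability of discrete-time polynomial systems implies observability in a uniform finite time. Items 1 and 3 of Proposition 1 adapt his Noetherian argument. For polynomial differential equations, uniformity follows from analyticity. Proposition 3 shows that it fails once an arbitrarily small delay is present. We know of no earlier example of this failure. For analytic maps, the arithmetic obstruction is elementary, as in $x^+=x/2$, $y=\sin x$. The work here is to realize it exactly in continuous time within the class (1).

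- Mancilla-Aguilar and Haimovich (2023) showed that boundedness of solutions and asymptotic stability need not be uniform for delay systems. Their example exploits the noncompactness of bounded sets of initial histories. Here the unknown initial condition is finite-dimensional, and the loss of uniformity concerns the information in the output.

- Clocked simulation of iterated maps goes back to Branicky (1995), who used nonanalytic switching. Graça et al. (2008) simulate Turing machines by polynomial differential equations with controlled errors. Such errors are not acceptable here, since any nonzero $\delta$ reveals the parameter. Trigonometric tests of counters appear in Koiran and Moore (1999).

- The decaying pulse trains in Sections 2.2 and 4 are of the type known as small solutions of nonautonomous delay equations (Hale and Verduyn Lunel, 1993). The function $g$ is a version of the classical double sine function.

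## 4. An Explicit Example

The following system has elementary coefficients and can be analyzed in closed form. Let $d=\pi$ and $C=I_5$, let $\eta$ be given by (8), and put $\sigma=y_1+e^{-t}\sin t$. Consider

$$
\begin{aligned}
\dot x_1&=-x_1+(y_2+e^{-t-\pi})\cos t,\\
\dot x_2&=-x_2+\sigma\cos t,\\
\begin{bmatrix}\dot x_3\\\dot x_4\end{bmatrix}&=\sigma\,(y_3^2+y_4^2)\,J\begin{bmatrix}x_3\\x_4\end{bmatrix},\\
\dot x_5&=-x_5+\delta\eta,\qquad\delta=\sigma\big[y_2^2+(y_4-1)^2\big].
\end{aligned}\tag{14}
$$

Define the radii $R_m>0$ by

$$R_m^2=\frac{2\pi}{1+e^{-\pi}}\prod_{j=0}^m\big(1+(2j+1)^2\big).$$

**Proposition 4.** Every trajectory of (14) is admissible and exciting. For $R_m\le R<R_{m+1}$,

$$(2m+5)\pi\le T(R)\le(2m+7)\pi.$$

In particular, $T(R)\sim2\pi\ln R/\ln\ln R$, and no observer converges in fixed time.

*Proof.* We begin with admissibility. Put $X_1=x_1-e^{-t-\pi}\sin t$. Then

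$$\dot X_1=-X_1+y_2\cos t.$$

Moreover $\sigma(t)=X_1(t-\pi)$ for $t\ge\pi$, and $\sigma=x_1(0)+e^{-t}\sin t$ on window $0$. By induction over the windows, $|X_1|$, $|x_2|$ and $|\sigma|$ never exceed $\max\{|x_1(0)|+1,|x_2(0)|\}$. The quantity $E=x_3^2+x_4^2$ is constant. So all signals are bounded. Furthermore $\|\Phi\|\le1$, and only the exponentially stable components are forced. Both assumptions follow.

Next, suppose $\delta=0$ on $[0,2\pi]$, so that $\sigma y_2=0$ there. Window $0$ gives $x_2(0)=0$. On that window we then have $X_1=x_1(0)e^{-t}$ and $x_2\not\equiv0$, so window $1$ gives $x_1(0)=0$. By Lemma 2, $t^*\le3\pi$ unless $x_1(0)=x_2(0)=0$, which we now assume.

The functions $g_k(s)=e^{-s}\sin^k(s)/k!$ satisfy $g_{k+1}'=-g_{k+1}+g_k\cos s$ and, for $k\ge1$, vanish at $0$ and $\pi$. With $s$ the time elapsed in the window, induction gives

$$
(\sigma,y_2)=\begin{cases}\big((-1)^jg_{2j+1}(s),\,0\big)&\text{on window }2j,\\[2pt]\big(0,\,(-1)^jg_{2j+2}(s)\big)&\text{on window }2j+1.\end{cases}
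$$

We have $\int_0^\pi g_1=(1+e^{-\pi})/2$. Two integrations by parts give $\int_0^\pi g_k=(1+k^2)^{-1}\int_0^\pi g_{k-2}$ for $k\ge2$. Hence $\int_0^\pi g_{2j+1}=2\pi/R_j^2$.

Thus $(x_3,x_4)$ rests on odd windows, and on window $2j$ it rotates through

$$\alpha_j=(-1)^j\,2\pi E/R_j^2.$$

Let $V_j$ be its position after the first $j$ rotations. On window $2j$ we have $(y_3,y_4)=V_j$. By Lemma 2, $t^*=(2j+1)\pi$, where $j$ is the first index for which $V_j$ is off the line $x_4=1$.

For the upper bound, let $E<R_{m+1}^2$. If $E=0$, then $t^*=\pi$. Otherwise $\alpha_{m+1}$ and $\alpha_{m+2}$ have opposite signs, with $0<|\alpha_{m+2}|<|\alpha_{m+1}|<2\pi$. So $V_{m+1},V_{m+2},V_{m+3}$ are distinct points of a circle and cannot all lie on a line. Hence $t^*\le(2m+7)\pi$. In particular, every initial condition is exciting.

For the lower bound, take $x(0)=(0,0,\sqrt{R_m^2-1},1,0)$ and $\xi(0)=0$. Then $\alpha_0,\dots,\alpha_m\in2\pi\mathbb Z$, so $V_0=\dots=V_{m+1}$. The polar angle of $V_0$ lies in $(0,\pi/6)$, and $0<|\alpha_{m+1}|\le\pi/5$. Since sine is injective on $(-\pi/2,\pi/2)$, the point $V_{m+2}$ is off the line. Thus $t^*=(2m+5)\pi$.

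The asymptotic formula follows from $\ln R_m\sim m\ln m$, and the last assertion from Lemma 1. ∎

For these initial conditions, the first values are:

| $m$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $R_m$ (rounded) | 3.5 | 11 | 56 | 396 | 3583 |
| $t^*/d$ | 5 | 7 | 9 | 11 | 13 |

Until time $t^*$, the measured output is the same for every value of $\xi(0)$.

## 5. Conclusions and Future Research

For affine-in-the-states systems that are polynomial in a delayed output and analytic in time, admissibility and interval excitation of all trajectories give a common convergence time on each bounded set of initial conditions. They do not give a global one. Among time-invariant systems with rational data and all trajectories exciting, this time always has a computable upper bound and can exceed any prescribed computable function.

Two questions remain. Our single-output example is time-varying and our time-invariant example has several outputs, so the time-invariant single-output case is not settled here. Also, all three constructions use an output-dependent rotation. It would be useful to know which restrictions on $A(y,t)$, weaker than independence of $y$, restore a global time.
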